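# Restoring Uniform Interpolation of Kripke Complete Tense Logics with One More Pair of Modalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basic tense logic has the uniform interpolation property, while its extensions $\mathbf{K4t}$ and $\mathbf{S4t}$ lack it. This paper asks whether such a failure can be removed by conservatively adding ordinary tense operators. For Kripke complete logics it always can. We construct a finitely axiomatizable logic $\mathbf Q$, with one additional pair of mutually converse modalities, such that every normal extension of $\mathbf Q$ has the uniform interpolation property and $\mathbf Q\oplus\Lambda$ is conservative over every Kripke complete tense logic $\Lambda$. A second construction gives each such $\Lambda$ a Kripke complete conservative expansion with the property. Completeness cannot be dropped: some consistent tense logic has no consistent expansion with uniform interpolation. Moreover, no conservative expansion of $\mathbf{K4t}$ or $\mathbf{S4t}$ by finitely many pairs combines uniform interpolation with strong Kripke completeness, or has uniform interpolants that never increase modal depth.

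## 1 Introduction

A logic has the *uniform interpolation property* if every formula has a strongest consequence that omits a given variable. The property was established for intuitionistic logic by Pitts [12], and for $\mathbf K$ by Ghilardi and by Visser (see [17]). It fails for $\mathbf{S4}$ [7] and $\mathbf{K4}$ [1]. Sano [13] recently proved it for the basic tense logic $\mathbf{Kt}$. He also showed that it is preserved by adding variable-free axioms, and that it fails for $\mathbf{K4t}$ and $\mathbf{S4t}$. Many logics of linear time lack even Craig interpolation [18].

One response to such a failure is to decide which formulas have interpolants (see [11]). Another is to keep the frames and enlarge the language. The modal $\mu$-calculus has uniform interpolation [6], and ten Cate [4] identified the least extensions with Craig interpolation of several modal languages. These results concern particular languages and frame classes, and they add binders or quantifiers.

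Sano observes that his positive theorem extends to any number of tense pairs. This suggests a question about his negative results:

> Can a tense logic without uniform interpolation acquire it when finitely many ordinary tense pairs are added, with no change to its original theorems?

The difficulty is that the new modalities create new formulas, which need interpolants too. There is also a known obstacle: the fixed-point criterion of Kowalski and Metcalfe [9] refutes uniform deductive interpolation for many canonical varieties, whatever further operators they carry.

We are not aware of an earlier treatment of the question. This paper answers it affirmatively for all Kripke complete tense logics, with a single finite set of axioms. We construct a finitely axiomatizable logic $\mathbf Q$ with one additional pair such that:

1. every normal extension of $\mathbf Q$ has the uniform interpolation property, with the same computable interpolants;
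2. $\mathbf Q\oplus\Lambda$ is conservative over $\Lambda$ for every Kripke complete tense logic $\Lambda$.

It follows that over $\mathbf Q$ every axiom can be replaced by a variable-free one. A separate construction gives a Kripke complete expansion, for which we do not claim finite axiomatizability. We do not claim decidability for either construction.

The method is to store subsets of a frame in the points of a larger frame, so that a diamond can search through them. This is a modal form of the generic predicates of higher-order logic (cf. [8]). Thomason [16] encoded second-order logic in modal consequence over frames, whereas here a formula of the logic itself replaces the quantifier. Two further tools are borrowed. The finite axiomatization imitates Cornulier's finite presentations of permutational wreath products [5], and the reduction to one additional pair is a variant of Thomason's simulation [15, 10].

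Section 2 fixes terminology. Section 3 obtains uniform interpolants with infinitely many modalities, and Section 4 supplies models. Section 5 makes the signature and the axiomatization finite. Section 6 reduces the new modalities to one pair and proves the main theorems. Section 7 establishes the limitations, and Section 8 lists open questions.

## 2 Preliminaries

A *tense pair* consists of two diamonds $\gamma,\breve\gamma$, read along a relation and its converse. The *basic language* has one pair $\lozenge,\blacklozenge$, with boxes $\Box,\blacksquare$.

A *logic*, in a language with any number of pairs, contains the axioms of $\mathbf{Kt}$ for each pair and is closed under modus ponens, necessitation and uniform substitution. A *tense logic* is a logic in the basic language. We write $\Lambda\oplus\Delta$ for the least logic containing $\Lambda\cup\Delta$. Thus $\mathbf{K4t}=\mathbf{Kt}\oplus(\Box p\to\Box\Box p)$ and $\mathbf{S4t}=\mathbf{K4t}\oplus(\Box p\to p)$.

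A logic is *Kripke complete* if it is the logic of a frame class. If it is also consistent, it is the logic of a single frame, namely a disjoint union of frames refuting its non-theorems. A logic is *strongly Kripke complete* if every consistent set of formulas is satisfiable on a frame validating the logic.

**Definition 2.1.** An *expansion* of a tense logic $\Lambda$ is a logic $\Lambda'\supseteq\Lambda$ in a language with finitely many additional pairs. It is *conservative* if every basic formula in $\Lambda'$ belongs to $\Lambda$.

The next definition follows [13]. Here $\mathsf P(\varphi)$ is the set of variables of $\varphi$.

**Definition 2.2.** A formula $\theta$ is a *uniform interpolant* for $(\varphi,p)$ in $\Lambda$ if:

- (`variable`) $\mathsf P(\theta)\subseteq\mathsf P(\varphi)\setminus\{p\}$;
- (`derivability`) $\varphi\to\theta\in\Lambda$;
- (`uniformity`) $\varphi\to\psi\in\Lambda$ implies $\theta\to\psi\in\Lambda$, for every $p$-free $\psi$ in the language of $\Lambda$.

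The logic has the *uniform interpolation property* if every $(\varphi,p)$ has a uniform interpolant. Several variables can then be eliminated one at a time.

We use the standard algebraic semantics [2, Chapter 5]. An *algebra* is a Boolean algebra in which each pair is interpreted by *conjugate* maps:
$$\gamma x\wedge y=0\iff x\wedge\breve\gamma y=0.$$
Conjugate maps preserve finite joins and determine each other, and the conjugate of $\gamma\delta$ is $\breve\delta\breve\gamma$. Logics correspond to varieties, and finitely axiomatizable logics to finitely based varieties.

We identify formulas with terms, and write $A\models\varphi\le\psi$ if the inequality holds in $A$ under all assignments. A uniform interpolant *in $A$* is one in the logic of $A$. Every logic is the logic of its Lindenbaum algebra. For convenience we allow constants in a signature, since a constant $c$ is interdefinable with the self-conjugate operator $x\mapsto c\wedge x$.

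## 3 Naming Algebras

This section gives equations, in an infinite signature, that force uniform interpolants to exist. Let $I$ be a non-empty linear order without a greatest element.

**Definition 3.1.** An *$I$-naming algebra* is an algebra for the basic language that also has, for each $i\in I$, a conjugate pair $h_i,e_i$, a self-conjugate operator $u_i$ and a constant $c_i$. Put $[i]x:=\neg u_i\neg x$ and
$$\Gamma_j:=\{\lozenge,\blacklozenge\}\cup\{h_i,e_i,u_i\mid i<j\}.$$
The following conditions are required:

- (`Hom`) $h_i$ is a Boolean endomorphism.
- (`S5`) $x\le u_ix$ and $u_iu_ix=u_ix$.
- (`Comm`) $h_j\gamma=\gamma h_j$ for $\gamma\in\Gamma_j$, and $h_jc_i=c_i$ for $i<j$.
- (`Cover`) $\gamma x\le u_jx$ for $\gamma\in\Gamma_j$.
- (`Name`) $e_i[i](c_i\leftrightarrow h_ix)=1$.
- (`Copy`) $e_j[i](h_ic_j\leftrightarrow c_i)=1$ for $i<j$.

In the intended models, index $i$ carries a stack of sets. The operator $e_i$ pushes some set, $h_i$ pops the stack, and $c_i$ tests membership in the top set. Condition (`Name`) says that any proposition can be stored, as far as the operators of lower index can see.

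A term is *below $j$* if it is built from variables, Boolean operations, operators in $\Gamma_j$ and constants $c_i$ with $i<j$. Every term is below some $j$.

**Lemma 3.2.** *The following hold in every $I$-naming algebra.*

1. *$e_ix\le y$ iff $x\le h_iy$. Moreover, $e_i(x\wedge h_iy)=e_ix\wedge y$.*
2. *$h_ie_j=e_jh_i$ for $i<j$.*
3. *If $\varphi$ is below $j$, then $h_j\varphi(\bar x)=\varphi(h_j\bar x)$.*
4. *If $\varphi$ is below $j$, then $\bigwedge_k[j](x_k\leftrightarrow y_k)\wedge\varphi(\bar x)\le\varphi(\bar y)$.*

*Proof.* (1) The equivalence is conjugacy together with $h_i\neg y=\neg h_iy$. For the equation, note that
$$e_i(x\wedge h_iy)\le z\iff x\le h_i(y\to z)\iff e_ix\wedge y\le z.$$

(2) Take conjugates in $h_je_i=e_ih_j$.

(3) Use induction on $\varphi$, with (`Hom`) and (`Comm`).

(4) Let $z:=\bigwedge_k[j](x_k\leftrightarrow y_k)$. Since $u_j$ is a self-conjugate closure operator, $u_jz=z$ and $u_j\neg z=\neg z$. By (`Cover`), each $\gamma\in\Gamma_j$ satisfies $\gamma z\le z$ and $\gamma\neg z\le\neg z$, so $\gamma(x\wedge z)=\gamma x\wedge z$. Induction on $\varphi$ now gives $z\wedge\varphi(\bar x)=z\wedge\varphi(\bar y)$. ∎

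**Lemma 3.3.** *Let $\varphi(p,\bar q)$ be below $i$. Then*
$$\theta_i:=e_i\,\varphi(c_i,h_i\bar q)$$
*is a uniform interpolant for $(\varphi,p)$ in every $I$-naming algebra $A$.*

*Proof.* Condition (`variable`) is clear. For (`derivability`), put $z:=[i](c_i\leftrightarrow h_ip)$. By (`Name`) and items 1, 3 and 4 of Lemma 3.2,
$$\varphi(p,\bar q)=e_iz\wedge\varphi(p,\bar q)=e_i\bigl(z\wedge\varphi(h_ip,h_i\bar q)\bigr)\le\theta_i.$$

For (`uniformity`), suppose that $\psi$ is $p$-free and $A\models\varphi\le\psi$. We may let $\bar q$ list the variables of $\psi$ as well. Choose $j>i$ such that $\psi$ is below $j$. Substitution gives
$$\varphi(c_j,h_j\bar q)\le\psi(h_j\bar q)=h_j\psi(\bar q),$$
and hence $\theta_j\le\psi$.

It remains to show $\theta_i\le\theta_j$. Put $z':=[i](h_ic_j\leftrightarrow c_i)$, so that $e_jz'=1$ by (`Copy`). The term $\varphi(c_i,h_i\bar q)$ is below $j$. By Lemma 3.2,
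$$\begin{aligned}
\varphi(c_i,h_i\bar q)&=e_j\bigl(z'\wedge\varphi(c_i,h_ih_j\bar q)\bigr)\\
&\le e_j\,\varphi(h_ic_j,h_ih_j\bar q)\\
&=e_jh_i\,\varphi(c_j,h_j\bar q)=h_i\theta_j .
\end{aligned}$$
Therefore $\theta_i\le\theta_j$ by item 1. ∎

## 4 Stack Frames

This section builds naming algebras over an arbitrary frame $F=(W,R)$. Define
$$W_0:=W,\qquad T_n:=\wp(W_n)^\omega,\qquad W_{n+1}:=W_n\times T_n,\qquad X:=W\times\prod_{n\in\omega}T_n.$$
We regard a member $t_n$ of $T_n$ as an infinite stack with top entry $t_n(0)$. For $x=(w,t_0,t_1,\dots)$, let $x|n:=(w,t_0,\dots,t_{n-1})\in W_n$. Let $\mathrm{pop}_n(x)$ result from $x$ by deleting the top entry of $t_n$.

We equip $\wp(X)$ with the following operations:

- $\lozenge,\blacklozenge$ move the first coordinate along $R$ and its converse, and fix all stacks;
- $h_nY:=\mathrm{pop}_n^{-1}[Y]$ and $e_nY:=\mathrm{pop}_n[Y]$;
- $u_n$ is the diamond of the equivalence $\sim_n$ of agreeing on all stacks $t_k$ with $k\ge n$;
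- $c_n:=\{x\mid x|n\in t_n(0)\}$.

**Lemma 4.1.** *$\wp(X)$ is an $\omega$-naming algebra that validates the same basic formulas as $F$.*

*Proof.* The basic reduct of $X$ is a disjoint union of copies of $F$. Conditions (`Hom`) and (`S5`) are clear. The relations interpreting $\Gamma_j$ read and change only $x|j$, and each $c_i$ with $i<j$ depends only on $x|j$. The map $\mathrm{pop}_j$ reads and changes only $t_j$. This gives (`Comm`) and (`Cover`).

For (`Name`), fix $Y\subseteq X$ and $x=(w,t_0,t_1,\dots)$. Obtain $x'$ from $x$ by pushing
$$\{v\in W_i\mid(v,t_i,t_{i+1},\dots)\in Y\}$$
onto stack $i$. For every $y\sim_ix'$ we have $y\in c_i$ iff $\mathrm{pop}_i(y)\in Y$.

For (`Copy`), obtain $x'$ from $x$ by pushing $\{v\in W_j\mid v|i\in t_i(0)\}$ onto stack $j$. For every $y\sim_ix'$, both $\mathrm{pop}_i(y)\in c_j$ and $y\in c_i$ are equivalent to $y|i\in t_i(0)$. ∎

**Corollary 4.2.** *Let $\Lambda$ be a Kripke complete tense logic and $\alpha\notin\Lambda$ a basic formula. For every $I$, some $I$-naming algebra validates $\Lambda$ and refutes $\alpha$.*

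*Proof.* The requirements form a first-order theory. A finite part of it mentions finitely many indices, which can be mapped into $\omega$ by a strictly increasing map. That part is then satisfied in $\wp(X)$, built over a frame whose logic is $\Lambda$. The compactness theorem gives the result. ∎

Finitely many relations suffice to reach all the stacks if we add a movable *head*. Let $X^+:=X\times\omega$, with the following structure:

- $\lozenge,\blacklozenge$ act on $X$ as before and fix the head;
- $s,\breve s$ are the diamonds of the map $(x,m)\mapsto(x,m+1)$ and its converse;
- $h,e$ are the diamonds of the map $(x,m)\mapsto(\mathrm{pop}_m(x),m)$ and its converse;
- $c:=\{(x,m)\mid x\in c_m\}$.

At a point with head $m$, the operators $h^{(n)}:=s^nh\breve s^{\,n}$ and $e^{(n)}:=s^ne\breve s^{\,n}$ pop and push stack $m+n$. The formula $s^nc$ tests $c_{m+n}$.

**Lemma 4.3.** *Propositional quantifiers are definable on $X^+$. That is, each $(\varphi,p)$ has a formula $\theta$ satisfying* (`variable`) *that holds at a point under a valuation $V$ iff $\varphi$ holds there under some valuation differing from $V$ at most on $p$.*

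*Proof.* Let $d$ be the modal depth of $\varphi$. The *displacement* of an occurrence of a subformula is the number of operators $s$ above it minus the number of operators $\breve s$ above it. It lies between $-d$ and $d$.

Obtain $\varphi'$ from $\varphi$ as follows. Replace $p$ by $s^{2d+1}c$, and replace each occurrence of another variable $q$ with displacement $j$ by $h^{(d+1-j)}\cdots h^{(3d+1-j)}q$. Put
$$\theta:=e^{(d+1)}\cdots e^{(3d+1)}\varphi'.$$

Fix $V$ and $(x,m)$. Let $Z$ consist of the points $(y,m+j)$ such that $|j|\le d$ and $y$ agrees with $x$ on all stacks above $m+d$. The truth of $\varphi$ at $(x,m)$ depends only on the valuation within $Z$.

Consider a family $P=(P_j)_{|j|\le d}$ with $P_j\subseteq W_{m+2d+1+j}$. Let $y^P$ result from $y$ by pushing each $P_j$ onto stack $m+2d+1+j$. Let $V^P$ agree with $V$ except that
$$V^P(p):=\{(y,m+j)\in Z\mid y^P|(m+2d+1+j)\in P_j\}.$$
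For each occurrence $\chi$ with displacement $j$ and each $(y,m+j)\in Z$, we have
$$V,(y^P,m+j)\models\chi'\iff V^P,(y,m+j)\models\chi .$$
This is proved by induction on $\chi$. For variables it holds by construction. The other cases hold because, within $Z$, the modalities and $c$ involve no stack above $m+d$.

Hence $\theta$ holds at $(x,m)$ iff $\varphi$ holds there under some $V^P$. Finally, every $Y\subseteq Z$ has the form $V^P(p)$. Indeed, a point $(y,m+j)\in Z$ is determined by $j$ and $y|(m+d+1)$, so we may take
$$P_j:=\{v\mid v|(m+d+1)=y|(m+d+1)\text{ for some }(y,m+j)\in Y\}.\qquad∎$$

## 5 A Finite Axiomatization

The head of Section 4 makes the signature finite, but (`Comm`) still gives one equation for each distance $j-i$. This section moves the head by a group that acts transitively on pairs $i<j$, so that the equations for one pair imply all the others.

Let $D$ be the ordered set of dyadic rationals in $(0,1)$. Let $G$ be Thompson's group, usually denoted $F$. It consists of the increasing piecewise linear homeomorphisms of $[0,1]$ with finitely many breakpoints, all dyadic, and with slopes that are powers of $2$. It acts faithfully on $D$ by order automorphisms.

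**Fact 5.1** ([3, §§3–4]). *$G$ is finitely presented. It acts transitively on $D$ and on $\{(i,j)\in D^2\mid i<j\}$. The stabilizer of $1/2$ is isomorphic to $G\times G$, and so is finitely generated.*

**Definition 5.2.** The variety $\mathcal Q$ has the pairs $\lozenge,\blacklozenge$ and $h,e$, a self-conjugate operator $u$, a constant $c$, and a pair $g,\breve g$ for each generator $g$ in a finite presentation of $G$. It has three finite groups of axioms.

1. Each generator $g$ is a Boolean automorphism with inverse $\breve g$ and commutes with $\lozenge,\blacklozenge$. The defining relations of $G$ hold. Thus $G$ acts on the algebra.
2. Each of finitely many generators of the stabilizer of $1/2$ commutes with $h,e,u$ and fixes $c$. Thus, for $i=g(1/2)$, the following depend only on $i$:
$$h_i:=ghg^{-1},\qquad e_i:=geg^{-1},\qquad u_i:=gug^{-1},\qquad c_i:=gc.$$
3. Those conditions of Definition 3.1 hold that involve no indices other than $1/2$ and $3/4$.

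**Lemma 5.3.** *Every $A\in\mathcal Q$ is a $D$-naming algebra under these derived operations.*

*Proof.* For $g\in G$ we have $gh_ig^{-1}=h_{g(i)}$, likewise for $e_i$ and $u_i$, and $gc_i=c_{g(i)}$. Hence $g$ carries a condition with indices $i,j$ to the same condition with indices $g(i),g(j)$. Each condition involves at most two indices, so Fact 5.1 applies. ∎

**Lemma 5.4.** *Let $\Lambda$ be a Kripke complete tense logic and $\alpha\notin\Lambda$ a basic formula. Some member of $\mathcal Q$ validates $\Lambda$ and refutes $\alpha$.*

*Proof.* Take a $D$-naming algebra $A$ from Corollary 4.2. On $A^G$, let the Boolean operations and $\lozenge,\blacklozenge$ act coordinatewise. For $f\in G$ and $\gamma\in\{h,e,u\}$, put
$$(gx)(f):=x(fg),\qquad(\gamma x)(f):=\gamma_{f(1/2)}(x(f)),\qquad c(f):=c_{f(1/2)}.$$
The first group of axioms is immediate. In coordinate $f$, the operator $g\gamma g^{-1}$ acts as $\gamma_{f(g(1/2))}$, and $gc$ has the value $c_{f(g(1/2))}$. This gives the second group. It also gives the third, because each $f$ is increasing. The basic reduct of $A^G$ is a power of that of $A$, so it validates $\Lambda$ and refutes $\alpha$. ∎

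Moving group elements inward turns a term of $\mathcal Q$ into a $D$-naming term applied to translates $gx$ of variables. To use Lemma 3.3, we must show that distinct translates behave as independent variables. Introduce a new variable $x_g$ for each variable $x$ and each $g\in G$. For a $D$-naming term $\chi$ in these variables, let $\chi^\circ$ result from substituting $gx$ for $x_g$.

**Lemma 5.5.** *If $A\in\mathcal Q$ and $A\models\chi^\circ=1$, then $A\models\chi=1$.*

*Proof.* Let $T\subseteq G$ be the finite set of subscripts of variables in $\chi$, and put
$$S:=\{g_1g_2^{-1}\mid g_1,g_2\in T,\ g_1\ne g_2\}.$$
For each $f\in S$ choose $j_f\in D$ with $f(j_f)\ne j_f$. Choose $m$ above all indices of $\chi$ and above all $j_f$ and $f(j_f)$.

Next choose points $n_f$, one after another, so that the sets $\{n_f,f(n_f)\}$ are pairwise disjoint and lie above $m$. This is possible because each $f$ is an order automorphism and $D$ has no greatest element. Let $N$ be the union of these sets. For $n\in\{n_f,f(n_f)\}$ put
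$$\nu_n:=[n](c_n\leftrightarrow c_{j_f}),$$
and define
$$\nu:=\bigwedge_{n\in N}\nu_n,\qquad M:=\bigwedge_{f\in S}\nu_{n_f}.$$
List $N$ as $n_1<\dots<n_k$, and put $H:=h_{n_k}\cdots h_{n_1}$ and $E:=e_{n_1}\cdots e_{n_k}$.

**Claim.** (a) $E\nu=1$. (b) $\nu\le[m]\nu$. (c) $\nu\le M$, and $\nu\wedge fM=0$ for all $f\in S$.

**(Proof of Claim)** (a) Conditions (`Name`) and (`Comm`) give $e_n\nu_n=1$. The terms $\nu_{n_1},\dots,\nu_{n_{k-1}}$ are variable-free and below $n_k$, so $h_{n_k}$ fixes them. By Lemma 3.2(1), $e_{n_k}\nu=\nu_{n_1}\wedge\dots\wedge\nu_{n_{k-1}}$. Repeating this step gives $E\nu=1$.

(b) For $n>m$, conditions (`S5`) and (`Cover`) give $[n]y=[n][n]y\le[m][n]y$.

(c) Clearly $\nu\le M$. Fix $f\in S$ and put $n:=f(n_f)$. Then
$$fM\le f\nu_{n_f}=[n](c_n\leftrightarrow c_{f(j_f)}),\qquad\nu\le[n](c_n\leftrightarrow c_{j_f}).$$
So $\nu\wedge fM\le[n](c_i\leftrightarrow c_{i'})$, where $i<i'$ are $j_f$ and $f(j_f)$ in increasing order. Applying (`Name`) to $\neg c_i$ gives $e_{i'}(c_{i'}\leftrightarrow\neg c_i)=1$. By (`Cover`), $u_n(c_{i'}\leftrightarrow\neg c_i)=1$. Hence $[n](c_i\leftrightarrow c_{i'})=0$. ⊣

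Now let $a_{x,g}\in A$ be arbitrary values for the variables $x_g$. Assign to $x$ the value
$$b_x:=\bigvee_{g\in T}g^{-1}(M\wedge Ha_{x,g}).$$
For $g\in T$, the element $gb_x$ is the join of $M\wedge Ha_{x,g}$ and of elements below $fM$ with $f\in S$. By (c) and (b),
$$\nu\le[m](gb_x\leftrightarrow Ha_{x,g}).$$
Since $\chi^\circ(\bar b)=1$, items 4 and 3 of Lemma 3.2 yield $\nu\le\chi(H\bar a)=H\chi(\bar a)$. By (a) and item 1, $1=E\nu\le\chi(\bar a)$. ∎

**Lemma 5.6.** *From $(\varphi,p)$ one can compute a term that is a uniform interpolant for $(\varphi,p)$ in every $A\in\mathcal Q$.*

*Proof.* By moving group elements inward, each term $\varphi$ can be rewritten in $\mathcal Q$ as $(\varphi^\flat)^\circ$. Here $\varphi^\flat$ is a $D$-naming term in variables $x_g$ with $x\in\mathsf P(\varphi)$. Use Lemma 3.3 to eliminate the finitely many variables $p_g$ from $\varphi^\flat$, and call the result $\eta$.

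The term $\eta^\circ$ satisfies (`variable`), and it satisfies (`derivability`) by substitution. Suppose that $\psi$ is $p$-free and $A\models\varphi\le\psi$. Lemma 5.5 gives $A\models\varphi^\flat\le\psi^\flat$. No $p_g$ occurs in $\psi^\flat$, so $A\models\eta\le\psi^\flat$. Substitution gives $A\models\eta^\circ\le\psi$.

All steps are effective, because the elements of $G$ are piecewise linear maps with finite dyadic descriptions. ∎

## 6 Uniform Interpolation with One Additional Pair

This section packs the new operators into a single pair $\triangleright,\triangleleft$ and derives the main theorems.

Let $A$ be an algebra with pairs $\lozenge,\gamma_1,\dots,\gamma_r$, and put $K:=\{0,\dots,r+1\}$. Define $A^*$ on the power $A^K$. The Boolean operations and $\lozenge,\blacklozenge$ act coordinatewise. For $1\le k\le r$, put
$$\begin{aligned}
(\triangleright x)_0&:=0, & (\triangleright x)_1&:=x_0, & (\triangleright x)_{k+1}&:=x_k\vee\gamma_kx_0,\\
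(\triangleleft x)_0&:=x_1\vee\textstyle\bigvee_{l=1}^r\breve\gamma_lx_{l+1}, & (\triangleleft x)_k&:=x_{k+1}, & (\triangleleft x)_{r+1}&:=0 .
\end{aligned}$$
These maps are conjugate, and $A^*$ validates the same basic formulas as $A$.

If $A$ is the algebra of a frame on $Y$, then $A^*$ is the algebra of a frame on $Y\times K$. Its new edges lead from $(y,k+1)$ to $(y,k)$, and from $(y,k+1)$ to $(y',0)$ whenever $y'$ is a $\gamma_k$-successor of $y$.

For a variety $\mathcal V$, let $\mathcal V^*$ be the class of isomorphic copies of the algebras $A^*$ with $A\in\mathcal V$.

**Lemma 6.1.**

1. *If $\mathcal V$ is a finitely based variety, then so is $\mathcal V^*$.*
2. *Uniform interpolants in $A$ yield uniform interpolants in $A^*$, by an effective procedure independent of $A$. The same holds for definitions of propositional quantifiers on frames.*

*Proof.* In $A^*$, the term $\varepsilon_k:=\triangleright^k1\wedge\neg\triangleright^{k+1}1$ has $1$ in coordinate $k$ and $0$ elsewhere. The terms
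$$\varepsilon_{k+1}\wedge\triangleright(\varepsilon_k\wedge x)\qquad\text{and}\qquad\varepsilon_k\wedge\triangleleft(\varepsilon_{k+1}\wedge x)$$
move one coordinate up or down. Composing them, and putting $m_{kk}x:=\varepsilon_k\wedge x$, gives terms $m_{kl}x$ whose value has $x_l$ in coordinate $k$ and $0$ elsewhere. On elements below $\varepsilon_0$, the operators $\gamma_k$ and $\breve\gamma_k$ are given by the terms $m_{0,k+1}(\triangleright x)$ and $\varepsilon_0\wedge\triangleleft(m_{k+1,0}x)$.

(1) Let $B$ be any algebra with the two pairs. Let $B_0$ consist of its elements below $\varepsilon_0$. Give $B_0$ the Boolean operations, $\lozenge,\blacklozenge$ and the operators just defined, all relativized to $\varepsilon_0$. Consider the assertion:

> The map $x\mapsto(m_{0k}x)_{k\in K}$ is an isomorphism from $B$ onto $(B_0)^*$, with inverse $(y_k)_k\mapsto\bigvee_km_{k0}y_k$.

The signature is finite, and the elements of $B_0$ are exactly those of the form $\varepsilon_0\wedge x$. Hence the assertion is a finite conjunction of identities in $B$. Likewise, each identity in $B_0$ amounts to an identity in $B$.

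Every $A^*$ satisfies the assertion, and $(A^*)_0\cong A$. Therefore $\mathcal V^*$ is axiomatized by the assertion together with the axioms of $\mathcal V$ for $B_0$.

(2) The coordinates of a term $\varphi$ of $A^*$ are terms $\varphi_k$ of $A$, in the coordinates $x_l$ of the variables $x$ of $\varphi$. Conversely, by the terms above, every $K$-tuple of terms in the $x_l$ is the tuple of coordinates of a term in the corresponding variables $x$.

Let $\theta$ be a term whose $k$-th coordinate results from eliminating $p_0,\dots,p_{r+1}$ from $\varphi_k$. Inequalities in $A^*$ are checked coordinatewise, and choosing $p$ amounts to choosing all the $p_l$. So $\theta$ is as required. ∎

We can now prove the main theorem.

**Theorem 6.2.** *There is a finitely axiomatizable logic $\mathbf Q$, in the basic language with one additional tense pair, with the following properties.*

1. *Every logic $\Lambda'\supseteq\mathbf Q$ in this language has the uniform interpolation property. The interpolant for $(\varphi,p)$ is computable and does not depend on $\Lambda'$.*
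2. *For every Kripke complete tense logic $\Lambda$, the logic $\mathbf Q\oplus\Lambda$ is a conservative expansion of $\Lambda$.*

*Proof.* Let $\mathbf Q$ be the logic of $\mathcal Q^*$. It is finitely axiomatizable by Lemma 6.1(1). The Lindenbaum algebra of any $\Lambda'\supseteq\mathbf Q$ belongs to $\mathcal Q^*$, so it is isomorphic to $A^*$ for some $A\in\mathcal Q$. Item 1 follows from Lemmas 5.6 and 6.1(2).

For item 2, let $\alpha\notin\Lambda$ be basic, and take $A$ from Lemma 5.4. Then $A^*$ validates $\mathbf Q\oplus\Lambda$ and refutes $\alpha$. ∎

In particular, $\mathbf{K4t}$ and $\mathbf{S4t}$ have finitely axiomatizable conservative expansions with uniform interpolation. The algebras used for conservativity come from the compactness theorem, so the proof does not show that these expansions are Kripke complete. Kripke completeness can be obtained separately.

**Theorem 6.3.** *Every consistent Kripke complete tense logic $\Lambda$ has a conservative expansion by one tense pair that is the logic of a frame on which propositional quantifiers are definable. This expansion has the uniform interpolation property.*

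*Proof.* Build $X^+$ over a frame whose logic is $\Lambda$, and take the logic of $\wp(X^+)^*$. The basic reduct of the underlying frame is a disjoint union of copies of the original frame, so the expansion is conservative. Propositional quantifiers are definable by Lemmas 4.3 and 6.1(2). A formula that defines $\exists p\,\varphi$ on a frame clearly satisfies (`derivability`) and (`uniformity`) in the logic of that frame. ∎

Sano [13] shows that variable-free axioms preserve uniform interpolation. Over $\mathbf Q$, such axioms produce every extension.

**Corollary 6.4.** *For every formula $\alpha$ in the language of $\mathbf Q$, one can compute a variable-free formula $\alpha'$ with $\mathbf Q\oplus\alpha=\mathbf Q\oplus\alpha'$.*

*Proof.* Let $\theta$ result from eliminating all variables from $\neg\alpha$, and put $\alpha':=\neg\theta$. By (`derivability`), $\alpha'\to\alpha\in\mathbf Q$. Since $\neg\alpha\to\bot\in\mathbf Q\oplus\alpha$, condition (`uniformity`) in that logic gives $\alpha'\in\mathbf Q\oplus\alpha$. ∎

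There is also a version within the basic language.

**Corollary 6.5.** *There are a finitely axiomatizable tense logic $\mathbf Q_1$ and a computable translation $\tau$ with the following properties. Every tense logic containing $\mathbf Q_1$ has the uniform interpolation property. For every Kripke complete tense logic $\Lambda$ and every basic formula $\alpha$, we have $\alpha\in\Lambda$ iff $\tau(\alpha)\in\mathbf Q_1\oplus\tau[\Lambda]$.*

*Proof.* In the construction of $A^*$, treat $\lozenge$ as one of the $\gamma_k$, so that $\triangleright,\triangleleft$ is the only remaining pair. The proof of Lemma 6.1 is unchanged. Let $\tau(\alpha)$ be the formula expressing that $B_0$ validates $\alpha$, and argue as for Theorem 6.2. ∎

## 7 Failure of Uniform Interpolation in Expansions

This section shows that the completeness assumption cannot be omitted, and that every repair of $\mathbf{K4t}$ or $\mathbf{S4t}$ has a cost. The first result combines the Knaster–Tarski argument with finite and cofinite sets, which Thomason [14] used for his incomplete tense logic.

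**Theorem 7.1.** *There is a consistent, finitely axiomatizable tense logic that has no consistent expansion with the uniform interpolation property.*

*Proof.* Put
$$\boxplus\chi:=\chi\wedge\Box\chi\wedge\blacksquare\chi,\qquad U\chi:=\boxplus\boxplus\chi,\qquad t(\chi):=\Box\bot\vee(\blacklozenge\top\wedge\lozenge\lozenge\chi),$$
and define
$$\Lambda_0:=\mathbf{Kt}\oplus\{Up\to\boxplus Up,\ \neg U(p\leftrightarrow t(p))\}.$$

Consider the frame on $\omega\cup\{a\}$ with $(n+1)Rn$ and $aRn$ for all $n$. Its finite and cofinite subsets are closed under $\lozenge$ and $\blacklozenge$, and $U$ is the universal modality. The only fixed point of $t$ is the set of even numbers, which is neither finite nor cofinite. So the finite and cofinite sets form an algebra validating $\Lambda_0$, and $\Lambda_0$ is consistent.

Now let $\theta$ be a uniform interpolant for $(\varphi,p)$ in an expansion of $\Lambda_0$, where $\varphi:=p\wedge U(p\to t(p))$. We reason in that expansion.

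By (`derivability`) and the first axiom, $U(p\to t(p))$ implies $\Box\Box(p\to\theta)$, and hence it implies $t(p)\to t(\theta)$. Thus $\varphi\to t(\theta)$ is a theorem. By (`uniformity`), so is $\theta\to t(\theta)$.

Monotonicity and necessitation then give $U(t(\theta)\to t(t(\theta)))$. Substituting $t(\theta)$ for $p$ in $\varphi\to\theta$ yields $t(\theta)\to\theta$. Therefore $U(\theta\leftrightarrow t(\theta))$ is a theorem, and the expansion is inconsistent by the second axiom. ∎

The next proof uses the alternation formulas of Ghilardi and Zawadowski [7]. Its first part is a local form of the argument of Kowalski and Metcalfe [9, Theorem 3.1].

**Theorem 7.2.** *Let $\Lambda$ be a tense logic with $\mathbf{K4t}\subseteq\Lambda\subseteq\mathbf{S4t}$, and let $\Lambda'$ be a conservative expansion of $\Lambda$ with the uniform interpolation property.*

1. *$\Lambda'$ is not strongly Kripke complete.*
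2. *Some $(\varphi,p)$ has no uniform interpolant in $\Lambda'$ whose modal depth is at most that of $\varphi$.*

*Proof.* Put $\boxdot\chi:=\chi\wedge\Box\chi$ and
$$t(\chi):=r\wedge\lozenge(\neg r\wedge\lozenge\chi),\qquad\alpha_n:=t^n(\top),\qquad\varphi_n:=p_0\wedge\bigwedge_{k<n}\boxdot(p_k\to t(p_{k+1})).$$
For $n\ge1$, take the reflexive chain of $2n$ points on which $r$ is alternately true and false. Its first point satisfies $\alpha_n$ and no $\alpha_{n'}$ with $n'>n$. By conservativity,
$$\alpha_n\to\alpha_{n'}\notin\Lambda'\qquad(1\le n<n').\tag{$*$}$$
By transitivity, $\varphi_n\to\alpha_n\in\Lambda'$. Also, the substitution $p_k\mapsto\alpha_{n-k}$ turns $\varphi_n$ into a formula equivalent to $\alpha_n$.

(1) Let $\theta$ be a uniform interpolant for $(\varphi,p)$, where $\varphi:=p\wedge\boxdot(p\to t(p))$. By transitivity, $\varphi$ implies every $\alpha_n$, and therefore so does $\theta$.

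The set $\{\neg\theta\}\cup\{\varphi_n\mid n\ge1\}$ is consistent. Otherwise $\varphi_n\to\theta\in\Lambda'$ for some $n$. The substitution above would then give $\alpha_n\to\theta\in\Lambda'$, and hence $\alpha_n\to\alpha_{n+1}\in\Lambda'$, contrary to $(*)$.

Suppose that this set holds at a point of a frame for $\Lambda'$. Interpret $p$ as the union of the values of the $p_k$. Then $\varphi\wedge\neg\theta$ holds at that point, contrary to (`derivability`).

(2) The result of eliminating $p_0,\dots,p_n$ from $\varphi_n$ is equivalent to $\alpha_n$. It implies $\alpha_n$ by (`uniformity`), and it follows from $\alpha_n$ by (`derivability`) and the substitution above.

Each $\varphi_n$ with $n\ge1$ has depth $3$. If elimination never had to increase depth, every $\alpha_n$ would be equivalent to a formula in $r$ of depth at most $3$. With finitely many modalities, there are only finitely many such formulas up to equivalence. This contradicts $(*)$. ∎

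Sano's bisimulation expansion property produces interpolants that do not increase depth. By item 2, that method cannot establish uniform interpolation for any conservative expansion of $\mathbf{K4t}$ or $\mathbf{S4t}$.

**Remark 7.3.** Since $\mathbf{K4t}$ and $\mathbf{S4t}$ are canonical, item 1 includes their failure of uniform interpolation. The proof of that failure in [13] appeals to compactness over finite quasi-orders, which does not hold. For example, the set $\{\lozenge(p_n\wedge\bigwedge_{k<n}\neg p_k)\mid n\in\omega\}$ has no finite model, although each of its finite subsets has one on a quasi-order. The argument above avoids this step.

## 8 Further Directions

One additional tense pair suffices to give every Kripke complete tense logic a conservative expansion with uniform interpolation. Three questions remain open.

First, does $\mathbf{S4t}$ have a decidable conservative expansion with uniform interpolation? Our constructions build a hierarchy of power sets into the logic, so a different idea seems necessary.

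Second, can Theorems 6.2 and 6.3 be combined? That is, does every finitely axiomatizable Kripke complete tense logic have a conservative expansion with uniform interpolation that is both finitely axiomatizable and Kripke complete?

Finally, which Kripke incomplete tense logics have a conservative expansion with uniform interpolation? Theorem 7.1 shows that some do not. We do not know whether $\mathbf Q\oplus\Lambda$ is conservative over $\Lambda$ whenever any such expansion exists.
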